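\documentclass[aip,cha,10pt,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Hidden Convexity of Phase Locking in Oscillator Networks with Phase Lags and Bounded Phase Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recent certificates for phase locking under uncertain couplings rest on a convex formulation of the Kuramoto equations. A phase lag, as caused by Ohmic losses, removes the potential behind that formulation. We show that Sakaguchi--Kuramoto networks still have an exact convex structure, on every graph and in every winding sector. If the lags $\alpha_e$ and the phase-difference limits $\gamma_e$ obey $\gamma_e+|\alpha_e-\alpha_0|\le\pi/2$ for some $0<\alpha_0<\pi/2$, the nodal balance inequalities define a convex set in the variables $\exp(\theta_n\cot\alpha_0)$. A locked state within the limits whose Jacobian has a positive left null vector is then the unique optimum of an explicit program. The angle condition is sharp. For lines from a fixed finite catalog, the inequalities can be solved to any tolerance in polynomial time if the angles $\alpha_e\pm\gamma_e$ span less than $\pi$, and the problem is NP-hard if they span more. Under the stronger condition $\gamma_e+|\alpha_e|<\pi/2$, a Newton method with an explicit starting point finds the locked state whenever one exists within the limits. If one node also serves as a phase reference, every step squares an error measure, and two convex programs give the smallest admissible box of phases, if there is one, that is invariant under uncertain and time-varying couplings.
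\end{abstract}

\maketitle

\begin{quotation}
When coupled oscillators exchange a conserved quantity, their synchronized state sits at the bottom of an energy landscape. Much of what can be guaranteed about synchronization in power grids comes from this picture. Real transmission lines dissipate power, and then no such landscape is available. Is the lossy problem therefore intrinsically harder? We show that over a wide range of phase differences it is not, because an exponential change of variables makes it convex. This leads to an exact test for phase locking, a solution method that needs no initial guess, and guarantees for uncertain couplings. For the related question of whether a grid can meet a given demand, we also locate the angle at which efficient computation ends.
\end{quotation}

\section{Introduction}

Whether a network of oscillators has a phase-locked state with small phase differences is a basic question in nonlinear dynamics and in power engineering~\cite{dorfler,rmp}. For the Kuramoto model it has an exact answer: the edge flows of such a state minimize a convex function~\cite{bent,hartmann,chertkov}. This gives rigorous error bounds for linear approximations~\cite{linear}. Ba\v{c}i\'c \emph{et al.}~\cite{source} used it to certify phase locking when the couplings are known only within intervals. They named the Sakaguchi--Kuramoto model~\cite{sakaguchi}, which describes Ohmic losses and other phase lags, as the next case to be treated.

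With a phase lag, the flows obey no continuity equation and the Jacobian is not symmetric. Monotonicity still gives uniqueness and stability at sufficiently small angles~\cite{ermentrout,park}. Delabays, Jafarpour and Bullo~\cite{delabays} gave solution methods with proofs for trees and for weak dissipation. Conic relaxations of lossy power flow are exact under suitable conditions on trees~\cite{zhang,lavaei} and on meshed networks equipped with phase shifters~\cite{farivar}. On general meshes, the phases cannot always be recovered from them~\cite{larroux}, and general AC feasibility is NP-hard even at fixed voltage magnitudes~\cite{lehmann,bienstock}. We know of no earlier exact convex formulation, and no polynomial bound on the work, for arbitrary meshed networks with losses of arbitrary size.

Here we give both, under explicit conditions on the angles. Theorem~\ref{thm:convex} is the convex formulation. For a common positive lag it covers all phase differences up to $\pi/2$, which is beyond the range where the equations are monotone. Theorem~\ref{thm:threshold} shows that its angle condition is the threshold between polynomial time and NP-hardness for the balance inequalities. In the monotone range, Theorem~\ref{thm:newton} bounds the number of linear systems needed to find the locked state. Theorem~\ref{thm:robust} treats uncertain couplings in that range for networks with a reference node.

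\section{Fundamentals and Background}

We consider a connected graph with $N\ge2$ nodes. Each ordered pair $(n,m)$ of neighbors has a coupling $K_{nm}>0$ and a lag $|\alpha_{nm}|<\pi/2$. Neither needs to be symmetric. The Sakaguchi--Kuramoto model is $\dot\theta_n=F_n(\vec\theta)$, with
\begin{align}
F_n(\vec\theta)&=\omega_n+\sum_{m}K_{nm}\big[\sin(\varphi_{nm}+\alpha_{nm})-\sin\alpha_{nm}\big],\nonumber\\
\varphi_{nm}&=\theta_m-\theta_n+2\pi z_{nm}.
\label{eq:model}
\end{align}
Sums over $m$ run over the neighbors of $n$, and we write $s_n=\sum_mK_{nm}$. The constant terms can be absorbed into $\omega_n$.

The fixed integers $z_{nm}=-z_{mn}$ select a winding sector. We choose a node $r$ and a shortest-path tree rooted at $r$. After shifting phases by multiples of $2\pi$, we may assume that $z_{nm}=0$ on this tree. Given limits $\gamma_{nm}=\gamma_{mn}\in(0,\pi)$, the admissible phases form the set
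\begin{align}
\DD=\{\vec\theta\in\mathbb R^N:\ \theta_r=0,\ |\varphi_{nm}|\le\gamma_{nm}\ \forall (n,m)\}.
\end{align}

A \emph{locked state} is a vector $\vec\theta\in\DD$ such that
\begin{align}
\vec F(\vec\theta)=\Omega\,\vec d
\label{eq:locked}
\end{align}
for some $\Omega\in\mathbb R$. We use two choices of $\vec d$.
\begin{itemize}
\item With a \emph{free frequency}, $\vec d=\vec1$ and $\Omega$ is the common frequency. Unlike in the lossless case, it is not known in advance.
\item With a \emph{reference node}, $d_r=1$ and all other $d_n$ vanish. Node $r$ is then a pacemaker or slack bus. Its phase is held at zero, and $\Omega$ is the imbalance that it absorbs.
\end{itemize}

The Jacobian $\matr J(\vec\theta)$ of $\vec F$ acts as
\begin{align}
(\matr J\vec v)_n=\sum_mK_{nm}\cos(\varphi_{nm}+\alpha_{nm})\,(v_m-v_n).
\end{align}
We call a locked state \emph{normal} if $\vec\ell^\top\matr J=\vec0$ for some vector $\vec\ell$ with positive entries. Where the state depends smoothly on $\vec\omega$, differentiating Eq.~\eqref{eq:locked} gives $\partial\Omega/\partial\omega_n=\ell_n/(\vec\ell^\top\vec d)$. In a normal state, speeding up any oscillator thus raises $\Omega$.

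Two conditions on the angles will be used. The \emph{convexity condition} requires a number $\alpha_0\in(0,\pi/2)$ with
\begin{align}
\gamma_{nm}+|\alpha_{nm}-\alpha_0|\le\pi/2\qquad\forall (n,m).
\tag{C}\label{eq:C}
\end{align}
We then set $\lambda=\cot\alpha_0$. The \emph{monotonicity condition} requires a number $\Gamma\in[\pi/4,\pi/2)$ with
\begin{align}
\gamma_{nm}+|\alpha_{nm}|\le\Gamma\qquad\forall (n,m).
\tag{M}\label{eq:M}
\end{align}
It implies \eqref{eq:C} with $\alpha_0=\pi/2-\Gamma$. Under \eqref{eq:M} we always make this choice, so that $\lambda=\tan\Gamma\ge1$. For a common lag $\alpha>0$, condition \eqref{eq:M} requires $\gamma<\pi/2-\alpha$, whereas \eqref{eq:C} allows $\gamma=\pi/2$.

Our variables are
\begin{align}
u_n=e^{\lambda\theta_n}.
\label{eq:u}
\end{align}
Exponential variables are familiar from the Cole--Hopf treatment of oscillator lattices~\cite{blasius,moroney}. There, a small-gradient approximation is linearized by $e^{-\theta\tan\alpha}$, in our sign convention. The exponent in Eq.~\eqref{eq:u} is different, and it produces an inequality that holds without approximation. Functions of vectors and inequalities between vectors are understood componentwise.

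\section{Rigorous results}

All of our positive results come from one inequality.

\begin{lem}
\label{lem:tangent}
Assume \eqref{eq:C}. Let $\vec\theta,\vec\theta'\in\DD$ and $\vec w=e^{\lambda(\vec\theta'-\vec\theta)}$. Then, for every node $n$,
\begin{align}
\lambda w_n\big[F_n(\vec\theta')-F_n(\vec\theta)\big]\le\big(\matr J(\vec\theta)\vec w\big)_n .
\label{eq:tangent}
\end{align}
Equality holds only if $w_m=w_n$ for all neighbors $m$ of $n$.
\end{lem}

\begin{proof}
The function $q(x)=e^{-\lambda x}\cos x$ has derivative
\[
q'(x)=-e^{-\lambda x}\,\frac{\cos(x-\alpha_0)}{\sin\alpha_0}.
\]
It is therefore strictly decreasing on the interval $|x-\alpha_0|\le\pi/2$. If $x$ and $x+t$ lie in this interval, then for either sign of $t$,
\begin{align*}
\sin(x+t)-\sin x&=\int_x^{x+t}q(y)\,e^{\lambda y}\,dy\\
&\le\frac{e^{\lambda t}-1}{\lambda}\,\cos x,
\end{align*}
with equality only for $t=0$. By \eqref{eq:C}, we may take $x=\varphi_{nm}+\alpha_{nm}$ and $x+t=\varphi'_{nm}+\alpha_{nm}$. Then $e^{\lambda t}=w_m/w_n$. Multiplying by $\lambda w_nK_{nm}$ and summing over $m$ gives the claim.
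\end{proof}

We now relax Eq.~\eqref{eq:locked} to an inequality and consider
\begin{align}
\max_{\vec\theta\in\DD,\ \Omega\in\mathbb R}\ \Omega
\qquad\text{s.t.}\qquad \vec F(\vec\theta)\ge\Omega\,\vec d .
\label{eq:P}
\end{align}
Since $\DD$ is compact, a maximizer exists whenever the problem is feasible.

\begin{thm}[Convex formulation]
\label{thm:convex}
Assume \eqref{eq:C}.
\begin{enumerate}
\item[(i)] In the variables \eqref{eq:u}, the set $\DD$ is a polytope, and each function $G_n=u_nF_n$ is concave on it. For every $\Omega$, the set $\{\vec\theta\in\DD:\vec F(\vec\theta)\ge\Omega\vec d\}$ is convex in these variables.
\item[(ii)] If a normal locked state exists, it is the unique maximizer of problem~\eqref{eq:P}. In particular, $\DD$ contains at most one normal locked state, and every other locked state in $\DD$ has a smaller $\Omega$.
\item[(iii)] Under \eqref{eq:M}, every locked state is normal and linearly stable, up to a common rotation. A locked state then exists if and only if problem~\eqref{eq:P} is feasible and an arbitrarily chosen maximizer satisfies $\vec F=\Omega\vec d$.
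\end{enumerate}
\end{thm}

\begin{proof}
(i) The constraint $\varphi_{nm}\le\gamma_{nm}$ reads $u_m\le e^{\lambda(\gamma_{nm}-2\pi z_{nm})}u_n$. Together with $u_r=1$, these linear constraints force $\vec u$ to be positive and bounded.

Fix $\vec u$ in the polytope. For any other point $\vec u'$ of it, put $w_m=u'_m/u_m$. Lemma~\ref{lem:tangent} gives
\[
G_n(\vec u')\le u_n\big[F_n(\vec\theta)\,w_n+\lambda^{-1}(\matr J(\vec\theta)\vec w)_n\big].
\]
The right-hand side is linear in $\vec u'$ and equals $G_n(\vec u)$ at $\vec u'=\vec u$. Thus $G_n$ is a pointwise minimum of linear functions, and hence concave. The constraint $F_n\ge\Omega d_n$ is equivalent to $G_n-\Omega d_nu_n\ge0$, which is convex.

(ii) Let $(\vec\theta,\Omega)$ be a normal locked state with left null vector $\vec\ell$. Let $(\vec\theta',\Omega')$ be feasible with $\Omega'\ge\Omega$. Then $\vec F(\vec\theta')\ge\vec F(\vec\theta)$, and Lemma~\ref{lem:tangent} yields
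\[
0\le\lambda\sum_n\ell_nw_n\big[F_n(\vec\theta')-F_n(\vec\theta)\big]\le\vec\ell^\top\matr J\vec w=0 .
\]
Since all $\ell_n$ are positive, Eq.~\eqref{eq:tangent} is an equality at every node. The graph is connected and $w_r=1$, so $\vec w=\vec1$. Hence $\vec\theta'=\vec\theta$ and $\Omega'=\Omega$.

(iii) Under \eqref{eq:M}, the matrix $\matr J$ has zero row sums and positive entries on all edges. It generates an irreducible Markov chain, whose stationary distribution is a positive left null vector. Stability follows in the usual way~\cite{ermentrout}: zero is a simple eigenvalue, and all others have negative real part. So do all eigenvalues of the matrix with row and column $r$ removed. The last statement follows from (ii).
\end{proof}

With a reference node, problem~\eqref{eq:P} is thus an ordinary convex program: maximize $G_r$ over the polytope, subject to $G_n\ge0$ for $n\ne r$. With a free frequency, it is a nested family of convex feasibility problems indexed by $\Omega$. The variables live on the nodes, so no cycle constraint has been dropped.

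We next show that \eqref{eq:C} marks a real boundary. Fix a finite catalog of line types, given by rational pairs $(\alpha,\bar\gamma)$ with $0\le\alpha<\pi/2$ and $0<\bar\gamma<\pi$. Its \emph{span} is
\begin{align}
S=\max(\alpha+\bar\gamma)-\min(\alpha-\bar\gamma).
\end{align}
An instance of the \emph{supply problem} consists of a network and a tolerance $\varepsilon>0$. All data are rational and written in binary. The network has $\vec z=\vec0$ and symmetric couplings. Each edge has the lag of a catalog entry in both directions, and a limit $0<\gamma\le\bar\gamma$. The constraints are
\begin{align}
F_n(\vec\theta)\ge0,\qquad|\varphi_{nm}|\le\gamma_{nm}
\label{eq:supply}
\end{align}
for all nodes and edges. The task is to return phases that violate no constraint by more than $\varepsilon$, or to report correctly that \eqref{eq:supply} has no solution.

\begin{thm}[Sharp threshold]
\label{thm:threshold}
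If $S<\pi$, the supply problem can be solved in time polynomial in the input length and $\log(1/\varepsilon)$. If $S>\pi$, it is NP-hard for a sufficiently small constant $\varepsilon$, and the solution set of \eqref{eq:supply} can be disconnected.
\end{thm}

\begin{proof}
\emph{The case $S<\pi$.} All $\bar\gamma$ are below $\pi/2$. The open interval from $\max(\alpha+\bar\gamma)-\pi/2$ to $\min(\alpha-\bar\gamma)+\pi/2$ is therefore nonempty and meets $(0,\pi/2)$. Choose $\alpha_0$ in the intersection with $\lambda$ rational. Then \eqref{eq:C} holds strictly. We may assume $\varepsilon$ so small that it still holds with all limits enlarged by $\varepsilon$.

Let $Q$ be the set of $\vec u$ with $u_r=1$ that violate no constraint by more than $\varepsilon/2$. It is convex by Theorem~\ref{thm:convex}, and its coordinates lie between $e^{-\lambda\pi N}$ and $e^{\lambda\pi N}$. If \eqref{eq:supply} has a solution, then $Q$ contains all phases within $\varepsilon/(4+4\max_ns_n)$ of it in the maximum norm. In that case $Q$ contains a ball for which the logarithm of the inverse radius is polynomially bounded.

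If a trial point is not an acceptable output, it is separated from $Q$ by a linear constraint or by the tangent plane of a concave function $G_n+\varepsilon u_n/2$. The gap between $\varepsilon/2$ and $\varepsilon$ allows these tests to be made with polynomially many bits. The ellipsoid method~\cite{gls} thus finds an acceptable output in polynomial time, or shows that $Q$ contains no such ball.

\emph{The case $S>\pi$.} We reduce from 3-SAT with three distinct variables per clause. Let $(\alpha_+,\bar\gamma_+)$ and $(\alpha_-,\bar\gamma_-)$ attain the maximum and the minimum in $S$. Put
\[
c_1=\alpha_--\nu\bar\gamma_-,\quad c_2=\alpha_+,\quad c_3=\alpha_++\nu\bar\gamma_+ .
\]
For some $\nu\in(0,1)$ we have $c_3-c_1=\pi$. At this value, $c_3-c_2$ and $c_2-c_1$ both lie in $(0,\pi)$. After a slight increase of $\nu$, the three angles cut the circle into arcs shorter than $\pi$. Every vector in the plane is then a positive combination of the vectors $(\cos c_i,\sin c_i)$. So for any real $a,b$ there are $K_i>0$ with
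\begin{align}
a\sin t+b\cos t=\sum_{i=1}^3K_i\sin(t+c_i).
\label{eq:span}
\end{align}
Let $(\alpha_i,\bar\gamma_i)$ be the type $-$ for $i=1$ and the type $+$ for $i=2,3$. Fix a rational $\tau\in(0,\pi/2)$ such that $|c_i-\alpha_i|+\tau<\bar\gamma_i$ for all $i$.

Below, lines have type $+$ and coupling one unless stated otherwise. Implied constants depend only on the catalog. A \emph{tie} is a line with limit $\varepsilon$. A node with $\omega_n=2s_n$ is \emph{unconstrained}, because $F_n\ge0$ always holds there.

We first build a phase offset. Let $0<\sigma<\min(\bar\gamma_+,\pi/2-\alpha_+)$, and let $X,Y$ be unconstrained nodes. Add a node $Z$ with $\omega_Z=\sin\alpha_+-\sin(\sigma+\alpha_+)$. Join it to $X$ by a line with limit $\sigma$ and to $Y$ by a tie. Its balance constraint gives
\[
\sin(\theta_X-\theta_Z+\alpha_+)\ge\sin(\sigma+\alpha_+)-O(\varepsilon).
\]
The sine has positive slope on the allowed range, so $\theta_Y=\theta_X-\sigma+O(\varepsilon)$. Conversely, $\theta_Z=\theta_Y=\theta_X-\sigma$ satisfies these constraints exactly. Several such elements in series, in either direction, produce any fixed offset.

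Let $r$ be unconstrained, with $\theta_r=0$. For each Boolean variable $j$, join an unconstrained node to $r$ by a line with limit $\tau$, and call its phase $t_j$. Use offsets to create three unconstrained copies with phases $t_j+c_i-\alpha_i+O(\varepsilon)$.

A \emph{test node} is tied to $r$ and joined to the copies of at most three variables. The line to copy $i$ has lag $\alpha_i$ and limit $\bar\gamma_i$, and its coupling is chosen by Eq.~\eqref{eq:span}. Up to $O(\varepsilon)$, the balance of a test node can thus be any fixed affine combination of the $\sin t_j$ and $\cos t_j$ involved. We use one test node for each variable and one for each clause $C$, and impose
\[
\cos\tau-\cos t_j\ge0,\qquad \sin\tau+\sum_{j\in C}\pm\sin t_j\ge0 .
\]
The signs are those of the literals.

A satisfying assignment gives an exact solution with $t_j=\pm\tau$. Conversely, an acceptable output has $|t_j|=\tau+O(\varepsilon)$. If the signs of the $t_j$ falsified a clause, its balance would be $-2\sin\tau+O(\varepsilon)$, which is impossible for a small constant $\varepsilon$.

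To make the data rational, round the couplings and round the limits up, by at most $\varepsilon$. Raise the frequencies of the constrained nodes by $O(\varepsilon)$ so that the exact solutions above remain feasible. This changes only the $O(\varepsilon)$ terms. Finally, with one variable and no clause, the solution set contains points with $t_1=\pm\tau$ but none with $t_1=0$.
\end{proof}

For a single line type, the threshold lies at $\bar\gamma=\pi/2$, whatever the lag. Above it, no continuous change of coordinates can make all the solution sets convex.

We return to Eq.~\eqref{eq:locked} and assume \eqref{eq:M} for the rest of this section. In this range, linear solves can replace general convex optimization. To let iterates leave $\DD$, we continue the sine to a $C^1$ function $H$. It equals $\sin x$ for $|x|\le\Gamma$ and has
\begin{align}
H'(x)=\cos\Gamma\times
\begin{cases}
e^{-\lambda(x-\Gamma)},&x\ge\Gamma,\\
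e^{-\lambda(x+\Gamma)},&x\le-\Gamma .
\end{cases}
\end{align}
Then $H\le2$, $H'>0$, and $\ln H'$ is $\lambda$-Lipschitz. The last property gives, for all real $x$ and $t$,
\begin{align}
\frac{1-e^{-\lambda t}}{\lambda}\le\frac{H(x+t)-H(x)}{H'(x)}\le\frac{e^{\lambda t}-1}{\lambda}.
\label{eq:H}
\end{align}
Let $\hat{\vec F}$ be obtained from Eq.~\eqref{eq:model} by replacing $\sin(\varphi_{nm}+\alpha_{nm})$ with $H(\varphi_{nm}+\alpha_{nm})$, and let $\hat{\matr J}$ be its Jacobian. On $\DD$ we have $\hat{\vec F}=\vec F$. As in Lemma~\ref{lem:tangent}, for all $\vec\theta$ and all positive $\vec w$,
\begin{align}
\lambda w_n\hat F_n(\vec\theta+\lambda^{-1}\ln\vec w)&\le(\matr A^+\vec w)_n,
\label{eq:up}\\
\lambda w_n\hat F_n(\vec\theta-\lambda^{-1}\ln\vec w)&\ge-(\matr A^-\vec w)_n,
\label{eq:low}
\end{align}
where $\matr A^\pm=\hat{\matr J}(\vec\theta)\pm\lambda\diag\hat{\vec F}(\vec\theta)$.

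Newton's method for the equations $u_n\hat F_n=0$, $n\ne r$, in the variables $\vec u$ reads
\begin{align}
&\big(\matr A^+(\vec\theta^k)\vec w\big)_n=0\quad(n\ne r),\qquad w_r=1,\nonumber\\
&\vec\theta^{k+1}=\vec\theta^k+\lambda^{-1}\ln\vec w .
\label{eq:newton}
\end{align}
We call $\vec\theta$ with $\theta_r=0$ an \emph{upper state} if $\hat F_n(\vec\theta)\le0$ for all $n\ne r$, and a \emph{lower state} if $\hat F_n(\vec\theta)\ge0$ for all $n\ne r$.

Monotone convergence of Newton's method for concave systems is classical~\cite{ortega}, and explicit rates are known for positive polynomial systems~\cite{esparza}. Here the two inequalities \eqref{eq:up} and \eqref{eq:low} combine to give a rate that involves neither the graph nor the couplings.

\begin{lem}
\label{lem:newton}
Assume \eqref{eq:M}. Started at an upper state, iteration~\eqref{eq:newton} is well defined. It produces a nonincreasing sequence of upper states, each lying above every lower state. If a lower state exists, the sequence converges to the unique $\vec\theta^\infty$ with $\theta^\infty_r=0$ and $\hat F_n(\vec\theta^\infty)=0$ for $n\ne r$. Moreover,
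\begin{align}
\delta_{k+1}\le\delta_k^2,\qquad
\delta_k:=1-e^{-\lambda\|\vec\theta^k-\vec\theta^\infty\|_\infty}.
\label{eq:square}
\end{align}
\end{lem}

\begin{proof}
Let $\vec\theta^k$ be an upper state, and evaluate $\hat{\vec F}$ and all matrices there. We use a maximum principle: if $(\matr A^+\vec v)_n\le0$ for $n\ne r$ and $v_r\ge0$, then $\vec v\ge\vec0$. Indeed, at a negative minimum of $\vec v$, every term of
\[
(\matr A^+\vec v)_n=\sum_m\hat J_{nm}(v_m-v_n)+\lambda\hat F_nv_n
\]
is nonnegative. All neighbors then attain the minimum too, and this propagates to $r$, a contradiction.

Hence the linear system in \eqref{eq:newton} has a unique solution, and $\vec w\ge\vec0$. A zero of $\vec w$ would propagate to $r$ in the same way, so $\vec w$ is positive. Since $\matr A^+\vec1=\lambda\hat{\vec F}$, the principle applied to $\vec1-\vec w$ gives $\vec w\le\vec1$. By Eq.~\eqref{eq:up}, $\vec\theta^{k+1}$ is again an upper state.

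If $\vec\psi$ is a lower state, Eq.~\eqref{eq:up} shows that $\vec v=e^{\lambda(\vec\psi-\vec\theta^k)}$ obeys $(\matr A^+\vec v)_n\ge0$ for $n\ne r$. Thus $\vec v\le\vec w$, which means $\vec\psi\le\vec\theta^{k+1}\le\vec\theta^k$. The sequence then converges, so $\vec w\to\vec1$, and the linear system gives $\hat F_n(\vec\theta^\infty)=0$ for $n\ne r$. Any two solutions are both upper and lower states, so they coincide.

For the rate, put $\vec\rho=e^{\lambda(\vec\theta^k-\vec\theta^\infty)}\ge\vec1$ and $R=\max_n\rho_n$. Equation~\eqref{eq:low} gives $(\matr A^-\vec\rho)_n\ge0$ for $n\ne r$. The vector $\vec f=(2R\vec1-\vec\rho)/(2R-1)$ has $f_r=1$. For $n\ne r$ it satisfies
\[
(2R-1)(\matr A^+\vec f)_n=2\lambda\hat F_n\,(R-\rho_n)-(\matr A^-\vec\rho)_n\le0 .
\]
By the maximum principle, $\vec w\le\vec f$. The next value of $R$ is therefore
\[
R'=\max_n\rho_nw_n\le\max_n\frac{\rho_n(2R-\rho_n)}{2R-1}\le\frac{R^2}{2R-1}.
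\]
This is equivalent to $1-1/R'\le(1-1/R)^2$.
\end{proof}

Let $\Delta$ be the diameter of the graph, and define
\begin{align}
\kappa&=\max_{(n,m)}\frac{s_n}{K_{nm}},\qquad
T=2\Gamma+\frac1\lambda\ln\Big(1+\frac{5\kappa\lambda}{\cos\Gamma}\Big),\nonumber\\
B&=\frac{\lambda(T+\Gamma)\Delta}{\ln2}=O\big(\Delta\,(\lambda+\ln\kappa)\big).
\end{align}

\begin{thm}[Global convergence]
\label{thm:newton}
Assume \eqref{eq:M}, let $0<\varepsilon<1/4$, and suppose that a locked state $\vec\theta^*$ exists. The following holds in exact arithmetic.
\begin{enumerate}
\item[(i)] With a reference node, iteration~\eqref{eq:newton} started at $\theta^0_n=T\dist(n,r)$ satisfies $\vec0\le\vec\theta^k-\vec\theta^*\le\varepsilon\vec1$ for all
\begin{align}
k\ge B+\log_2\ln(2/\varepsilon).
\label{eq:steps}
\end{align}
\item[(ii)] With a free frequency, all phase differences of $\vec\theta^*$ are obtained to within $\varepsilon$ by solving $O\big((B+\log\frac1\varepsilon)(B+\log\log\frac1\varepsilon)\big)$ linear systems of the form \eqref{eq:newton}.
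\end{enumerate}
\end{thm}

\begin{proof}
(i) Existence of $\vec\theta^*$ implies $|\omega_n|\le2s_n$ for $n\ne r$. Let $m$ be the parent of $n$ in the shortest-path tree. At $\vec\theta^0$ we have $\varphi_{nm}=-T$, so
\[
H(\varphi_{nm}+\alpha_{nm})\le H(\Gamma-T)=-\sin\Gamma-5\kappa .
\]
This edge contributes at most $-5\kappa K_{nm}\le-5s_n$ to $\hat F_n$. The other edges contribute at most $3s_n$. Hence $\vec\theta^0$ is an upper state, and Lemma~\ref{lem:newton} applies with $\vec\theta^\infty=\vec\theta^*$.

Following the tree gives $\theta_n^*\ge-\Gamma\Delta$, so $\delta_0\le1-2^{-B}$. For $k$ as in Eq.~\eqref{eq:steps}, we obtain $\delta_k\le\exp(-2^{k-B})\le\varepsilon/2$. Therefore
\begin{align}
\lambda\|\vec\theta^k-\vec\theta^\infty\|_\infty=-\ln(1-\delta_k)\le\varepsilon ,
\label{eq:error}
\end{align}
which proves (i) because $\lambda\ge1$.

(ii) The frequency $\Omega^*$ of the locked state lies in $I=\bigcap_n[\omega_n-2s_n,\omega_n+2s_n]$. Put $\eta=2^{-B-1}\varepsilon$. For a trial value $\Omega\in I$, run the iteration of part (i) with $\omega_n$ replaced by $\omega_n-\Omega$ and $\varepsilon$ replaced by $\eta/12$. The starting point is still an upper state. We \emph{accept} $\Omega$ if the output $\vec\theta$ satisfies $\hat F_n(\vec\theta)\ge\Omega-\eta s_n$ at all nodes, where $\hat{\vec F}$ has the original frequencies.

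We claim that every $\Omega\le\Omega^*$ in $I$ is accepted. For such a value, $\vec\theta^*$ is a lower state. Thus $\vec\theta\ge\vec\theta^\infty\ge\vec\theta^*$, and Eq.~\eqref{eq:error} holds with $\eta/12$ in place of $\varepsilon$. At the node $r$, monotonicity gives $\hat F_r(\vec\theta)\ge F_r(\vec\theta^*)\ge\Omega$.

At $n\ne r$, the equation $\hat F_n(\vec\theta^\infty)=\Omega$ gives $\sum_mK_{nm}H\ge-3s_n$, with $H$ evaluated at the edge arguments of $\vec\theta^\infty$. The definition of $H$ implies $H'\le1+\lambda(2-H)$, so $\sum_mK_{nm}H'\le6\lambda s_n$ there. The lower bound in Eq.~\eqref{eq:H} now gives
\[
\hat F_n(\vec\theta)\ge\Omega-6s_n(e^{\eta/12}-1)\ge\Omega-\eta s_n ,
\]
which proves the claim.

Bisection on $I$ therefore keeps an accepted lower end and an upper end that is at least $\Omega^*$. After $\lceil\log_2(4/\eta)\rceil$ rounds, the output $\vec\theta$ of the lower end satisfies $\hat F_n(\vec\theta)\ge F_n(\vec\theta^*)-2\eta s_n$ for all $n$.

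Let $\vec y$ be $\vec\theta-\vec\theta^*$, shifted so that its maximum is zero. Suppose that $y_n\ge-t$. Since $H'\le1$ on $[-\Gamma,\infty)$, the terms of $\hat F_n$ increase by at most $ts_n$ in total between $\vec\theta^*$ and $\vec\theta$. Since $H'\ge\cos\Gamma$ on $(-\infty,\Gamma]$, a neighbor with $y_m<y_n$ lowers $\hat F_n$ by at least $K_{nm}(y_n-y_m)\cos\Gamma$. So every neighbor obeys
\[
y_m\ge-t-\frac{\kappa}{\cos\Gamma}\,(t+2\eta).
\]
We iterate this along shortest paths from a maximum of $\vec y$ and obtain $|y_m|\le2\eta(1+\kappa/\cos\Gamma)^\Delta\le2^{B+1}\eta=\varepsilon$ for all $m$. Multiplying the number of rounds by the number of steps per round gives the stated count.
\end{proof}

Existence need not be known in advance. If the bounds on $\vec\omega$ used in the proof fail, there is no locked state. Otherwise, one checks whether the output obeys $|\varphi_{nm}|\le\gamma_{nm}+\varepsilon$ and $|F_n-\Omega d_n|\le\varepsilon s_n$ for some $\Omega$. If not, no locked state exists. If so, the output is an exact locked state for data changed by these amounts.

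The same inequalities give error bounds for an approximation from any source. We write $[\vec a,\vec b]$ for the box of all $\vec\theta$ with $\vec a\le\vec\theta\le\vec b$, where $a_r=b_r=0$. A nonempty box lies in $\DD$ exactly when
\begin{align}
b_m-a_n+2\pi z_{nm}\le\gamma_{nm}\qquad\forall(n,m).
\label{eq:box}
\end{align}

\begin{cor}
\label{cor:error}
Assume \eqref{eq:M} and a reference node. Let $\vec\theta^\circ$ be any vector with $\theta_r^\circ=0$. Suppose that the two systems $(\matr A^\pm(\vec\theta^\circ)\vec w^\pm)_n=0$ for $n\ne r$, with $w_r^\pm=1$, have positive solutions. Put
\[
\vec a=\vec\theta^\circ-\lambda^{-1}\ln\vec w^-,\qquad
\vec b=\vec\theta^\circ+\lambda^{-1}\ln\vec w^+ .
\]
Then any locked state lies in $[\vec a,\vec b]$. If Eq.~\eqref{eq:box} holds, a locked state exists.
\end{cor}

\begin{proof}
By Eqs.~\eqref{eq:up} and \eqref{eq:low}, $\vec b$ is an upper state and $\vec a$ is a lower state. Lemma~\ref{lem:newton} places the unique solution $\vec\theta^\infty$ between them. It is a locked state precisely when it lies in $\DD$.
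\end{proof}

We finally let the parameters $\mu=(\vec\omega,\matr K,\matr\alpha)$ range over a nonempty compact set $\UU$. All its elements are assumed to have positive couplings and to satisfy \eqref{eq:M} with the same $\Gamma$. Put $F_n^-=\min_{\mu\in\UU}F_n$ and $F_n^+=\max_{\mu\in\UU}F_n$, and consider
\begin{align}
&\max_{\vec\theta\in\DD}\ \sum_ne^{\lambda\theta_n}
&&\text{s.t.}\quad F_n^-(\vec\theta)\ge0\quad(n\ne r),
\label{eq:Pminus}\\
&\max_{\vec\theta\in\DD}\ \sum_ne^{-\lambda\theta_n}
&&\text{s.t.}\quad F_n^+(\vec\theta)\le0\quad(n\ne r).
\label{eq:Pplus}
\end{align}
A nonempty box in $\DD$ is \emph{robustly invariant} if no solution of $\dot\theta_n=F_n(\vec\theta;\mu(t))$, $n\ne r$, with $\theta_r=0$ can leave it, for any measurable $\mu(t)\in\UU$.

\begin{thm}[Uncertain and state-dependent couplings]
\label{thm:robust}
Assume a reference node and let $\UU$ be as above. Problems~\eqref{eq:Pminus} and \eqref{eq:Pplus} are convex programs in $e^{\lambda\vec\theta}$ and $e^{-\lambda\vec\theta}$, respectively. If feasible, they have unique maximizers $\vec\theta^-$ and $\vec\theta^+$.

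A robustly invariant box exists if and only if both are feasible and $[\vec\theta^-,\vec\theta^+]\subset\DD$. In that case:
\begin{enumerate}
\item[(i)] $[\vec\theta^-,\vec\theta^+]$ is the smallest robustly invariant box.
\item[(ii)] It contains a locked state for every fixed $\mu\in\UU$ and for every continuous law $\mu(\vec\theta)\in\UU$.
\item[(iii)] Suppose that $\UU$ is a product of sets, one for the parameters of each $F_n$, and that the box satisfies Eq.~\eqref{eq:box} strictly. Then $\vec\theta^-$ and $\vec\theta^+$ are themselves locked states for parameters in $\UU$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:convex}, $u_nF_n^-$ is a minimum of concave functions, so problem~\eqref{eq:Pminus} is convex. Reversing the signs of $\vec\theta$, $\vec\omega$, $\matr\alpha$ and $\vec z$ preserves \eqref{eq:M} and exchanges the two problems.

On $\DD$, each $F_n$ is nondecreasing in $\theta_m$ for $m\ne n$. The set $\DD$ is closed under componentwise maxima, and hence so is the compact feasible set of \eqref{eq:Pminus}. Its maximizer $\vec\theta^-$ is therefore its greatest element. Likewise, $\vec\theta^+$ is the least feasible point of \eqref{eq:Pplus}. For any fixed $\mu$ these are a lower and an upper state, so $\vec\theta^-\le\vec\theta^+$ by Lemma~\ref{lem:newton}.

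A box $[\vec a,\vec b]\subset\DD$ is robustly invariant if and only if $F_n^-(\vec a)\ge0\ge F_n^+(\vec b)$ for $n\ne r$. Necessity follows by starting at either corner with a constant $\mu$. Conversely, monotonicity gives $F_n\ge0$ on the whole face $\theta_n=a_n$ and $F_n\le0$ on the face $\theta_n=b_n$. The vector field is Lipschitz in $\vec\theta$, so no solution leaves the box.

Every robustly invariant box thus has $\vec a\le\vec\theta^-$ and $\vec b\ge\vec\theta^+$. This proves the equivalence and (i). The signs on opposite faces give (ii) by the Poincar\'e--Miranda theorem.

For (iii), if $F_n^-(\vec\theta^-)>0$ at some $n\ne r$, we could raise $\theta_n^-$ slightly and remain feasible. Hence $F_n^-(\vec\theta^-)=0$ for all $n\ne r$. In a product set, one $\mu$ attains all these minima at once. The same argument applies to $\vec\theta^+$.
\end{proof}

\section{Examples and applications}

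\subsection{Power grids with Ohmic losses}

Let the line $(n,m)$ have series admittance $g_{nm}-\mathrm ib_{nm}$, with $g_{nm}\ge0$ and $b_{nm}>0$. At given voltage magnitudes $v_n$, the real power injected at bus $n$ is
\[
p_n=\sum_m\big[g_{nm}v_n^2-v_nv_m(g_{nm}\cos\varphi_{nm}+b_{nm}\sin\varphi_{nm})\big].
\]
If $P_n$ is the scheduled injection, then $P_n-p_n=F_n$ with
\begin{align*}
K_{nm}&=v_nv_m\sqrt{g_{nm}^2+b_{nm}^2},\qquad
\tan\alpha_{nm}=\frac{g_{nm}}{b_{nm}},\\
\omega_n&=P_n-\sum_mg_{nm}v_n(v_n-v_m).
\end{align*}
With a slack bus, problem~\eqref{eq:P} minimizes the slack generation.

Suppose that all lines have the same positive ratio $g/b$ and that the limits are $\pi/2$. Then \eqref{eq:C} holds with $\lambda=b/g$. By Theorem~\ref{thm:convex}, each winding sector contains at most one normal power-flow solution. If it exists, it has strictly smaller losses than any other solution in that sector within the limits.

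Normality is needed for uniqueness. On a single line, the phase differences $\pi/2-\alpha\pm t$, with small $t>0$, deliver the same power to the load, and only the smaller one is normal.

Normal states do occur outside the monotone range. Take a triangle with a common lag $0<\alpha<\pi/4$ and phases $0,x,2x$, where $\pi/2-\alpha<2x<\pi/2$. Choose the injections so that this state is locked. The edge with difference $2x$ gives a negative off-diagonal entry of $\matr J$. Without that edge, zero is a simple eigenvalue with a positive left null vector. By continuity, the state is normal if that edge is weak enough.

The supply problem asks whether the line limits allow $p_n\le P_n$ at every bus. Generators then stay below their capacity and loads receive at least their demand, while surplus power may be discarded. This is the over-satisfaction assumption used for conic relaxations~\cite{farivar}. At fixed voltage magnitudes and for $S<\pi$, Theorem~\ref{thm:threshold} solves this problem on any mesh without phase shifters.

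Voltage intervals $0<\underline v_n\le v_n\le\overline v_n$, as considered in Ref.~\cite{source}, define a compact set $\UU$ through the formulas above. Under \eqref{eq:M}, Theorem~\ref{thm:robust} then gives a sufficient condition for a lossy power-flow solution to exist at all admissible voltages.

\subsection{Adaptive oscillator networks with phase lags}

Consider a network driven by a pacemaker $r$, with plastic couplings of the type studied in Refs.~\cite{seliger,aoki},
\begin{align}
\dot K_{nm}=\epsilon\big[K_0+K_1\cos(\varphi_{nm}+\beta)-K_{nm}\big],
\end{align}
where $K_0>K_1>0$. Assume \eqref{eq:M} with a common limit $\gamma\le\pi-|\beta|$. While $\vec\theta\in\DD$, each coupling relaxes toward a value in
\[
[\underline K,\overline K]=[K_0+K_1\cos(\gamma+|\beta|),\ K_0+K_1].
\]
This is the self-consistent choice of bounds of Ref.~\cite{source}, adjusted for the shift $\beta$.

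Suppose that Theorem~\ref{thm:robust} yields a box for these intervals. The joint vector field never points out of the product of the box and the coupling intervals. Every trajectory that starts in this product therefore obeys $|\varphi_{nm}|\le\gamma$ for all times, at any adaptation rate $\epsilon>0$. The product also contains an equilibrium, by part (ii).

For example, let $\vec z=\vec0$, let all lags equal $\alpha\ge0$, and let every other node be a neighbor of the pacemaker. The box $|\theta_n|\le\gamma/2$ passes the corner test in the proof of Theorem~\ref{thm:robust} whenever $|\omega_n|\le\underline K[\sin(\alpha+\gamma/2)-\sin\alpha]$ for all $n\ne r$. This holds for any number of nodes and any further edges.

\section{Conclusion}

A phase lag removes the potential of the Kuramoto model, but under condition \eqref{eq:C} the locking problem remains convex in exponential variables. This characterizes normal locked states on every graph, and the angle condition is the exact complexity threshold of the supply problem. Under condition \eqref{eq:M}, it also gives a globally convergent Newton method. With a reference node, it further gives error bounds and optimal invariant boxes for uncertain couplings.

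Three limitations remain. Voltage magnitudes enter as given or uncertain parameters, and the reactive power balance is not solved. Between conditions \eqref{eq:M} and \eqref{eq:C}, the program need not detect locked states that are not normal. Finally, a box of phases cannot exploit the constraint $K_{nm}=K_{mn}$, so in lossless networks Theorem~\ref{thm:robust} can be weaker than the flow bounds of Ref.~\cite{source}. Combining the two approaches would be a natural way to obtain sharper edge-wise bounds for lossy grids.

\end{document}
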